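# Random Bilinear Functions Give Nearly the Shortest Hyperplane Hash Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperplane hashing encodes points and hyperplanes so that points close to a query hyperplane receive codes close to the query's code. Such codes are often learned from the data in order to make them short. This paper determines how short they can be. Suppose that, for every hyperplane through the origin of $\mathbb R^d$, the unit vectors within distance $b/2$ must be ranked ahead of those at distance at least $b$. We prove that the optimal worst-case code length is $\min\{d^2,d/b^4\}$, up to factors polylogarithmic in $d$. Random bilinear hash bits attain the second term, and the quadratic embedding attains the first. The lower bound holds even for learned, asymmetric, real-valued codes of unlimited precision. The key step shows that a bounded low-rank score must be almost affine, on average, in the inner product of its inputs.

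## 1. Introduction

Margin-based active learning repeatedly asks for the unlabeled point nearest to a decision hyperplane. The usual way to answer such queries on a large pool is to turn them into ordinary similarity queries. Points and hyperplanes are mapped to codes, and the pool is ranked by the Hamming distance or inner product between codes. The code length then governs both storage and the cost of each comparison.

Jain et al. (2010) gave such a reduction through the embedding $x\mapsto xx^\top$, which squares the dimension. The same embedding underlies the method of Huang et al. (2021). Liu et al. (2012) avoided it with the bilinear bits $\operatorname{sgn}(u^\top xx^\top v)$, and obtained shorter codes in practice by learning $u$ and $v$. Products of more projections were studied in (Liu et al., 2016), and better query exponents were obtained in (Aumüller et al., 2018). These analyses concern collision probabilities. They do not say how much length can be saved by learning, or by a better form of hash function.

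Existing lower bounds do not answer this question. Those for binary embeddings (Yi et al., 2015) require codes to approximate distances numerically, whereas retrieval needs only the correct order. Order preservation is a question of sign-rank, as has been observed for embedding-based retrieval (Weller et al., 2025). The spectral method of Forster (2002) and the Borsuk–Ulam argument of Hatami et al. (2023), developed further by Frick et al. (2026), give bounds at most linear in $d$ when applied directly. Bun & Juvekar (2026) prove strong sign-rank bounds for intersections of halfspaces on separate inputs. Our two halfspaces are parallel, so their intersection always has sign-rank $O(d^2)$. We know of no published lower bound for hyperplane codes that is superlinear in $d$.

This paper shows that at resolution $b$ the optimal length is $\min\{d^2,d/b^4\}$, up to polylogarithmic factors. For $b\ge d^{-1/4}$, no method of learning codes is substantially better in the worst case than drawing bilinear functions at random. For smaller $b$, the quadratic embedding cannot be substantially compressed.

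For codes that are linear in $xx^\top$, this rate is what the known widths of Schatten classes suggest (Hinrichs et al., 2021). The difficulty is that a learned code may be any function, and its scores may have any magnitude. We first smooth the score and find a region where it is comparable to its local maximum. There we bound its curvature in terms of its rank. A score that prefers inner product $0$ to both $+b$ and $-b$ needs curvature of order $1/b^2$, and comparing the two estimates gives the result.

## 2. Problem

Let $\mathcal X$ be a finite pool on the unit sphere $\mathbb S^{d-1}$. A query is a hyperplane through the origin with unit normal $w$. Its distance to $x$ is $|w^\top x|=\sin\alpha_{x,w}$, where $\alpha_{x,w}$ is the point-to-hyperplane angle. Fix $0<a<b\le 1/2$. We call $x$ *near* if $|w^\top x|\le a$, and *far* if $|w^\top x|\ge b$.

**Definition 1.** An *$(a,b)$-code of length $k$* for $\mathcal X$ is a pair of maps $H:\mathcal X\to\mathbb R^k$ and $G:\mathbb S^{d-1}\to\mathbb R^k$ such that, for every query $w$,

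$$G(w)^\top H(x)>G(w)^\top H(y)\quad\text{whenever } x\in\mathcal X \text{ is near and } y\in\mathcal X\text{ is far.}\tag{1}$$

We write $k^*(d,a,b)$ for the least length that suffices for every finite pool.

In active learning terms, eq. (1) says that whichever points remain unlabeled, a far point never has the top score while a near point is available. Both maps may depend on the pool in any way.

Ranking by Hamming distance, with or without bit weights, is a special case. In particular, the rule of Liu et al. (2012) has $H(x)\in\{-1,1\}^k$ and $G=-H$. Ranking by Euclidean distance is covered with one extra coordinate.

Throughout, $d$ is sufficiently large and all implied constants are absolute. *With high probability* means outside an event of probability $O(d^{-20})$. For matrices, $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_{\mathrm F}$ are the operator, trace and Frobenius norms. A *contraction* is a matrix with $\|A\|\le1$.

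## 3. Randomized Hyperplane Codes

In this section we recall the two existing constructions and record the lengths they achieve. The analysis is standard.

### 3.1. Background – Quadratic and Bilinear Functions

The quadratic embedding takes $H(x)=xx^\top$ and $G(w)=-ww^\top$ in the space of symmetric matrices. Its score is $-(w^\top x)^2$, so it satisfies eq. (1) with length $d(d+1)/2$.

The bilinear hash function is $h(x)=\operatorname{sgn}(u^\top x)\operatorname{sgn}(v^\top x)$, with independent standard Gaussian $u,v$. Lemma 1 of (Liu et al., 2012) states that

$$\Pr[h(x)\ne h(w)]=\frac12-\frac{2\alpha_{x,w}^2}{\pi^2}.\tag{2}$$

### 3.2. Code Length

**Theorem 1.** *Let $a\le b/2$. With probability at least $1/2$, a string $H$ of $O(d/b^4)$ independent bilinear bits, with $G=-H$, is an $(a,b)$-code for the whole sphere. Hence $k^*(d,a,b)=O(\min\{d^2,d/b^4\})$.*

*Proof.* For each $(x,w)$, the set $\{(u,v):h(x)\ne h(w)\}$ is a fixed Boolean combination of four halfspaces. These sets therefore form a class of VC dimension $O(d)$. By uniform convergence (Talagrand, 1994), with probability at least $1/2$ the fraction of differing bits is within $O(\sqrt{d/k})$ of eq. (2) for all $(x,w)$ at once. The values of eq. (2) at near and far pairs differ by at least $3b^2/(2\pi^2)$, so $k=O(d/b^4)$ suffices. □

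The same argument shows that $O(d/b^2)$ linear sign bits distinguish near from far, if one tests whether the Hamming distance is close to $k/2$. Short codes thus contain enough information. The next section shows that the fourth power is the cost of presenting that information as a similarity ranking.

## 4. Learned Hyperplane Codes

We now prove the lower bound for arbitrary codes. After listing the tools, we normalize the score, bound the curvature of bounded scores, and finally remove the boundedness assumption.

### 4.1. Background – Four Known Facts

**(F1)** (Forster, 2002). Let $z_1,\dots,z_N\in\mathbb R^K$ with $N\ge K$, and suppose any $K$ of them are linearly independent. Then some invertible $A$ makes the unit vectors $y_i=Az_i/\|Az_i\|$ satisfy $\sum_iy_iy_i^\top=(N/K)I$.

**(F2)** (Hanson & Wright, 1971, with the Gaussian tail bound). Let $X,W$ be jointly Gaussian vectors of dimension at most $d$, with means of norm $O(\sqrt d)$ and joint covariance of norm $O(1)$. With high probability, $\|X\|^2$, $\|W\|^2$ and $X^\top W$ are within $O(\sqrt{d\log d})$ of their expectations.

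**(F3)** (Tropp, 2015, Theorem 4.1.1). Let $A_i$ be $n_1\times n_2$ matrices and let $\gamma_i$ be independent standard Gaussians. Let $\sigma$ be the larger operator norm of the two matrices formed by stacking the $A_i$ horizontally and vertically. Then
$$\Pr\Big[\big\|\textstyle\sum_i\gamma_iA_i\big\|\ge t\Big]\le(n_1+n_2)e^{-t^2/(2\sigma^2)}.$$

**(F4)** (Noncommutative Grothendieck inequality; Pisier, 1978; Haagerup, 1985). Let $u$ be a bilinear form on real $m\times m$ matrices with $|u(A,B)|\le\|A\|\|B\|$. There are positive semidefinite matrices $\rho_1,\dots,\rho_4$ of trace one such that
$$|u(A,B)|\le4\big(\operatorname{tr}\rho_1AA^\top+\operatorname{tr}\rho_2A^\top A\big)^{1/2}\big(\operatorname{tr}\rho_3BB^\top+\operatorname{tr}\rho_4B^\top B\big)^{1/2}.$$
Haagerup's statement is for complex matrices and has constant $1$. Complexifying $u$ costs at most a factor $4$, and each $\rho_i$ can then be replaced by its real part.

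### 4.2. Normalizing the Score

An *$(a,b)$-separator of length $K$* is a function $f(x,w)=\phi(x)^\top\psi(w)$ that is positive when $|w^\top x|\le a$ and negative when $|w^\top x|\ge b$. Here $\phi,\psi:\mathbb S^{d-1}\to\mathbb R^K$ are Borel maps taking finitely many values. In Sec. 4.5 we convert codes into separators.

**Lemma 1.** Let $a\ge d^{-0.48}$ and $K\le d^2$. If an $(a,b)$-separator of length $K$ exists, then one exists with $\|\phi\|=\|\psi\|=1$ and $\mathbb Ef(x,w)\ge1/(4K)$, where $x,w$ are independent and uniform.

*Proof.* Partition the sphere into finitely many Borel cells on which $\phi$ is constant, so that some $N>K$ cells have equal measure and together cover at least half the measure. Perturb the value of $\phi$ on each cell so that any $K$ values are linearly independent. A small enough perturbation preserves the finitely many strict inequalities required of $f$. Note that $\psi(w)\neq0$, because $f(w,w)<0$.

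Apply (F1) to the values on the $N$ cells. Replace $\phi$ and $\psi$ by the normalizations of $A\phi$ and $A^{-\top}\psi$, which changes no signs. Now $|f|\le1$ and $\mathbb E|f|\ge\mathbb Ef^2\ge1/(2K)$. By (F2), $|w^\top x|\le a$ with high probability. Hence $\mathbb Ef\ge\mathbb E|f|-O(d^{-20})\ge1/(4K)$. □

### 4.3. Curvature of a Bounded Score

In this subsection $d=2m$, $K\le m^2/8$ and $d^{-1/3}\le\eta\le1$. We split vectors into halves, writing $x=(x',x'')\in\mathbb R^m\times\mathbb R^m$.

Let $g(x,w)=\phi(x)^\top\psi(w)$, where $\phi,\psi:\mathbb R^d\to\mathbb R^K$ are Borel maps with $\|\phi\|\le m^2$ and $\|\psi\|\le1$. We call $g$ *$\eta$-bounded* if there are sets $U,V$ of standard Gaussian measure $1-O(d^{-20})$ such that

$$|g(x,w)|\le1\quad\text{whenever }x\in U,\ w\in V,\ |x^\top w|\le\eta m.\tag{3}$$

With independent standard Gaussian $X,W$, define a tensor $T$ and the *curvature* $\tau=\tau(g)$ by

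$$T_{pqrs}=\mathbb E\big[g(X,W)X'_pX''_qW'_rW''_s\big],\qquad\tau=\sum_{p,q}T_{pqpq}.$$

To interpret $\tau$, let corresponding coordinates of $X$ and $W$ instead have correlation $s'$ in the first half and $s''$ in the second. By the Hermite expansion, $\mathbb Eg$ is then a power series in $(s',s'')$. The absolute values of its coefficients sum to at most $m^2$ by Cauchy–Schwarz, and

$$\tau(g)=\partial_{s'}\partial_{s''}\,\mathbb Eg\,\big|_{s'=s''=0}.\tag{4}$$

Fix an $\eta$-bounded $g$ for the rest of this subsection. Call a random pair $(X,W)$ *admissible* if each vector is standard Gaussian and, with high probability, both $|X'^\top W'|$ and $|X''^\top W''|$ are at most $\eta m/4$. The pair need not be jointly Gaussian.

The next lemma isolates $T$ by Bernstein's inequality, a device familiar from proofs of Pisier's $K$-convexity estimate (Bourgain & Milman, 1987).

**Lemma 2.** Every admissible pair satisfies $|\mathbb E\langle T,X'\otimes X''\otimes W'\otimes W''\rangle|=O(\log^4d)$.

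*Proof.* For $\lambda\in[-\frac12,\frac12]^4$, replace the $i$-th of the blocks $X',X'',W',W''$ by $\lambda_i$ times itself plus $\sqrt{1-\lambda_i^2}$ times a fresh standard Gaussian. Call the result $(X_\lambda,W_\lambda)$, and put $\Psi(\lambda)=\mathbb Eg(X_\lambda,W_\lambda)$.

Both vectors remain standard Gaussian. With high probability, $|X_\lambda^\top W_\lambda|\le\eta m/2+O(\sqrt{d\log d})\le\eta m$. Thus eq. (3) gives $|\Psi(\lambda)|\le2$.

Let $\phi_{ij}$ and $\psi_{ij}$ be the Hermite components of degree $i$ in the first half and $j$ in the second. Mehler's formula gives

$$\Psi(\lambda)=\sum_{n\in\mathbb N^4}c_n\lambda^n,\qquad c_n=\mathbb E\big[\phi_{n_1n_2}(X)^\top\psi_{n_3n_4}(W)\big].$$

We have $|c_n|\le m^2$ by Cauchy–Schwarz, which involves only the marginal laws. The quantity to be bounded is $c_{1111}$.

Truncate the series at degree $D=\lceil2\log_2m\rceil+5$ in each variable. The error on the cube is at most $32m^22^{-D}\le1$, so the truncated polynomial is bounded by $3$ there. For a univariate polynomial $\pi$ of degree $D$, Bernstein's inequality gives $|\pi'(0)|\le2D\max_{[-1/2,1/2]}|\pi|$. Applying it in each variable yields $|c_{1111}|\le3(2D)^4$. □

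Number the indices $p,q,r,s$ as $1,2,3,4$. A *flattening*, such as $12|34$, regards a tensor as a matrix with the indicated row and column indices. For $m\times m$ matrices $A,B$, define

$$(A\circ B)_{pqrs}=A_{pr}B_{qs},\qquad(A\times B)_{pqrs}=A_{ps}B_{qr}.$$

Given an orthogonal projection $P$ on $\mathbb R^m$, a hat denotes the result of applying $P$ to all four indices. This increases none of our three norms in any flattening. Put $L=\log^5d$.

**Lemma 3.** There is an orthogonal projection $P$ of rank at least $m/2$ such that

$$\widehat T=\frac{\tau}{m^2}\,P\circ P+\widehat N+\widehat R,\tag{5}$$

where $\widehat N$ has trace norm $O(L)$ in the flattening $12|34$, and $\|\widehat R\|_{\mathrm F}=O(L/\sqrt m)$.

*Proof.* For a contraction $A$, let $\Gamma_A$ be the jointly Gaussian law of two standard vectors in $\mathbb R^m$ with cross-covariance $A$. By (F2), their inner product is $\operatorname{tr}A+O(\sqrt{d\log d})$ with high probability. We apply Lemma 2 to three kinds of pairs.

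*Parallel pairs.* Draw $(X',W')\sim\Gamma_A$ and $(X'',W'')\sim\Gamma_B$ independently. This gives

$$|\langle T,A\circ B\rangle|=O(L)\quad\text{for contractions with }|\operatorname{tr}A|,|\operatorname{tr}B|\le\eta m/8.\tag{6}$$

Decompose $T$ orthogonally as

$$T=\frac\tau{m^2}I\circ I+\Lambda\circ I+S,\qquad\operatorname{tr}\Lambda=0,\quad\sum_qS_{pqrq}=0\ \text{ for all }p,r.$$

Taking $A=B=\eta I/8$ in eq. (6) shows that $|\tau|=O(L/\eta^2)=O(Lm)$.

Next take $B=\eta I/8$ and let $A$ be a traceless contraction. Then $|\langle\Lambda,A\rangle|=O(L/(\eta m))$. The traceless part of any contraction has norm at most $2$, so $\|\Lambda\|_1=O(L/(\eta m))$. In the flattening $1|234$, the tensor $\Lambda\circ I$ therefore has trace norm $\sqrt m\,\|\Lambda\|_1=O(L)$.

*Adaptive pairs.* For a tensor $C$, let $C(x,w)$ be the matrix with $(q,s)$ entry $\sum_{p,r}C_{pqrs}x_pw_r$. Suppose that $C$ has operator norm at most $1$ in each of the flattenings

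$$2|134,\qquad4|123,\qquad14|23,\qquad12|34.\tag{7}$$

Let $X',W'$ be independent standard Gaussians. We apply (F3) twice, following the iteration of Haagerup & Pisier (1993). Given $X'$, the matrix $C(X',W')$ is a Gaussian series in $W'$. Its two stacked matrices are the flattenings $2|34$ and $23|4$ of $\sum_pC_{pqrs}X'_p$. These are in turn Gaussian series in $X'$, whose stacked matrices are the four flattenings in eq. (7), up to transposition. Hence $\|C(X',W')\|\le\mu$ with high probability, for some $\mu=O(\log d)$.

On this event let $B$ be the traceless part of $C(X',W')/(2\mu)$, and otherwise let $B=0$. Given $X',W'$, draw $(X'',W'')\sim\Gamma_B$. Each of $X''$ and $W''$ is conditionally standard Gaussian, and $\operatorname{tr}B=0$. The pair $(X,W)$ is therefore admissible.

The matrix $S(X',W')$ is the traceless part of $T(X',W')$, so Lemma 2 gives

$$\Big|\mathbb E\Big[\langle S(X',W'),C(X',W')\rangle\,\mathbf 1_{\|C(X',W')\|\le\mu}\Big]\Big|=O(L).$$

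Without the indicator, this expectation equals $\langle S,C\rangle$. Removing the indicator changes it by $o(1)$. Indeed, $\|S\|_{\mathrm F}\le\|T\|_{\mathrm F}\le m^2$ and $\|C\|_{\mathrm F}\le\sqrt m$, so the integrand has $L^2$ norm $O(m^{4.5})$, while the excluded event has probability $O(d^{-20})$.

Thus $|\langle S,C\rangle|=O(L)$ on the intersection of four operator-norm balls. The polar of this intersection is the convex hull of the four trace-norm balls. We conclude that

$$S=S_1+S_2+S_3+N,$$

where the four terms have trace norm $O(L)$ in the respective flattenings of eq. (7). Set

$$R=T-\frac\tau{m^2}I\circ I-N=\Lambda\circ I+S_1+S_2+S_3.$$

It remains to choose $P$ so that $\|\widehat R\|_{\mathrm F}$ is small.

*Crossed pairs.* For any contractions $A,B$, draw $(X',W'')\sim\Gamma_A$ and $(X'',W')\sim\Gamma_B$ independently. Then $X'$ is independent of $W'$, and $X''$ is independent of $W''$. The pair is admissible, and so $|\langle T,A\times B\rangle|=O(L)$.

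The same bound holds for $(\tau/m^2)I\circ I$, because $|\langle I\circ I,A\times B\rangle|=|\operatorname{tr}AB|\le m$ and $|\tau|=O(Lm)$. It also holds for $N$. To see this, take the singular value decomposition of $N$ in $12|34$ and use

$$\Big|\sum_{p,q,r,s}Y_{pq}Z_{rs}A_{ps}B_{qr}\Big|=|\operatorname{tr}(YBZA^\top)|\le\|Y\|_{\mathrm F}\|Z\|_{\mathrm F}.$$

Hence the form $(A,B)\mapsto\langle R,A\times B\rangle$ has norm $O(L)$. Let $\rho_1,\dots,\rho_4$ be the matrices that (F4) provides for it.

*Choice of $P$.* Collect the eigenvectors of each $\rho_i$ with eigenvalue above $14/m$. Flatten $\Lambda\circ I$, $S_1$ and $S_2$ as $1|234$, $2|134$ and $4|123$, respectively. For each of these three matrices, collect the left singular vectors whose singular value exceeds $14/m$ times its trace norm. Each of the seven collections has at most $m/14$ members. Let $P$ project onto the orthogonal complement of all of them, so that $\operatorname{rank}P\ge m/2$.

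Each of the three flattened matrices $Z$ satisfies $\|PZ\|_{\mathrm F}^2\le14\|Z\|_1^2/m$. Therefore

$$\|\widehat R-\widehat S_3\|_{\mathrm F}=O(L/\sqrt m).$$

Also $\|P\rho_iP\|\le14/m$. Applying (F4) to $PAP$ and $PBP$ gives

$$|\langle\widehat R,A\times B\rangle|=O(L/m)\,\|A\|_{\mathrm F}\|B\|_{\mathrm F}.$$

In other words, $\widehat R$ has operator norm $O(L/m)$ in $14|23$. This is the flattening in which $\widehat S_3$ has trace norm $O(L)$. Consequently,

$$\|\widehat R\|_{\mathrm F}^2=\langle\widehat R,\widehat R-\widehat S_3\rangle+\langle\widehat R,\widehat S_3\rangle\le O(L/\sqrt m)\,\|\widehat R\|_{\mathrm F}+O(L^2/m),$$

which gives $\|\widehat R\|_{\mathrm F}=O(L/\sqrt m)$. □

The length $K$ has played no role so far. It enters in the next lemma.

**Lemma 4.** Every $\eta$-bounded $g$ with $K\le m^2/8$ satisfies

$$|\tau(g)|=O\Big(\log^5d\,\big(\sqrt{K/d}+1/\eta\big)\Big).$$

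*Proof.* We compute the trace of $\widehat T$ in the flattening $12|34$ in two ways. First write $P=\theta I+P_0$, where $\theta\ge1/2$ and $P_0$ is a traceless contraction. By eq. (6),

$$\operatorname{tr}\widehat T=\langle T,P\circ P\rangle=\theta^2\tau+O(L/\eta).$$

Second, $T_{pqrs}=\mathbb E[\phi(X)X'_pX''_q]^\top\,\mathbb E[\psi(W)W'_rW''_s]$, so $\widehat T$ has rank at most $K$. Let $\Pi$ be the orthogonal projection onto its column space. By eq. (5),

$$|\operatorname{tr}\widehat T|=|\operatorname{tr}(\Pi\widehat T)|\le\frac{K|\tau|}{m^2}+O(L)+\sqrt K\cdot O(L/\sqrt m).$$

The claim follows because $\theta^2-K/m^2\ge1/8$. □

### 4.4. From Signs to Curvature

After the normalization of Lemma 1, a separator may still be far larger at some pairs than at typical ones. We deal with this by smoothing it at a sequence of scales, and stopping when its maximum no longer doubles.

**Lemma 5.** Let $d=2m$, $a\ge d^{-0.48}$ and $d^{-0.26}\le b\le2/\log^8d$. Every $(a,b)$-separator has length

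$$K=\Omega\Big(\min\Big\{d^2,\frac d{b^4\log^{14}d}\Big\}\Big).$$

*Proof.* We may assume $K\le m^2/8$. Normalize $f$ by Lemma 1, and extend it to nonzero vectors by scaling each argument to unit length.

*Choosing a scale.* Put $\ell=\lceil2\log_2d\rceil$, $\varepsilon=1/\ell$ and $\beta=6b$. For $0\le j\le\ell$, set $\sigma_j^2=3-2j\varepsilon$ and $\beta_j=(3+j\varepsilon)\beta$. With independent standard Gaussian $Z,\tilde Z$, define

$$f_j(x,w)=\mathbb Ef(x+\sigma_jZ,\;w+\sigma_j\tilde Z),$$

$$\mathcal D_j=\big\{(x,w):\ \|x\|^2,\|w\|^2\le3j\varepsilon d,\ \ |x^\top w|\le\beta_jd\big\}.$$

Each $f_j$ is continuous, and is an inner product of two maps into the unit ball of $\mathbb R^K$. Let $M_j=\max_{\mathcal D_j}|f_j|$.

We have $M_0\ge1/(4K)$, $M_\ell\le1$ and $2^\ell>4K$. Hence there is a first $j<\ell$ with $M_{j+1}\le2M_j$. Write $M=M_j$, and note that $M\ge1/(4K)$. Let $(x_0,w_0)\in\mathcal D_j$ attain $M$, and put $t_0=x_0^\top w_0/d$.

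For $|\xi|,|\zeta|\le5\beta$, let $(X,W)$ be jointly Gaussian with means $x_0,w_0$, covariances $\sigma_j^2I$, and cross-covariance $\operatorname{diag}(2\xi I_m,2\zeta I_m)$. Define

$$F(\xi,\zeta)=\frac{\mathbb Ef(X,W)}M,\qquad t(\xi,\zeta)=t_0+\xi+\zeta.$$

Then $|F(0,0)|=1$. By (F2), with high probability $d/2\le\|X\|\|W\|\le5d$ and $X^\top W=td+O(\sqrt{d\log d})$. Since $1/M\le d^2$, the separator property gives

$$F\ge-o(1)\ \text{ where }t=0,\qquad F\le o(1)\ \text{ where }|t|\ge\beta.\tag{8}$$

*Bounding the mixed derivative.* Fix $(\xi,\zeta)$ with $|t|\le\beta_j$. We split the variance as $\sigma_j^2=\varepsilon+\varepsilon+\sigma_{j+1}^2$.

Let $(X_1,W_1)$ be jointly Gaussian with the same means and cross-covariance as $(X,W)$, but with covariances $\varepsilon I$. Such a pair exists because $10\beta\le\varepsilon$. Consider the random function

$$g(x,w)=\frac{f_{j+1}(X_1+\sqrt\varepsilon\,x,\;W_1+\sqrt\varepsilon\,w)}{2M}.$$

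It has the form required in Sec. 4.3, since $1/(2M)\le m^2$. Evaluate $g$ at fresh Gaussians with correlations $(s',s'')$ and average over everything. The result is $\frac12F(\xi+\varepsilon s'/2,\zeta+\varepsilon s''/2)$. By eq. (4),

$$\partial_\xi\partial_\zeta F(\xi,\zeta)=8\varepsilon^{-2}\,\mathbb E\tau(g).$$

The uniform bound on the power series coefficients justifies differentiating under the expectation.

We claim that $g$ is $\beta$-bounded with high probability. By (F2), with high probability,

$$\|X_1\|^2,\|W_1\|^2\le(3j+1)\varepsilon d+O(\sqrt{d\log d}),\qquad|X_1^\top W_1|\le\beta_jd+O(\sqrt{d\log d}).$$

Fix such an outcome. Let $U$ consist of the $x$ with $\|X_1+\sqrt\varepsilon x\|^2\le3(j+1)\varepsilon d$ and $|x^\top W_1|\le c\sqrt{d\log d}$, and define $V$ symmetrically. For a large constant $c$, both sets have Gaussian measure $1-O(d^{-20})$.

If $x\in U$, $w\in V$ and $|x^\top w|\le\beta m$, then the inner product of the two arguments of $f_{j+1}$ has absolute value at most

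$$\beta_jd+\varepsilon\beta d/2+O(\sqrt{d\log d})\le\beta_{j+1}d.$$

The arguments thus lie in $\mathcal D_{j+1}$, so $|g(x,w)|\le M_{j+1}/(2M)\le1$. This proves the claim.

We apply Lemma 4 with $\eta=\beta$, and use $|\tau(g)|\le m^2$ on the exceptional outcomes. This yields

$$|\partial_\xi\partial_\zeta F|=O\Big(\log^7d\,\big(\sqrt{K/d}+1/b\big)\Big)\quad\text{wherever }|t|\le\beta_j.$$

Consider an axis-parallel rectangle in this region with sides at most $4\beta$. Integrating over it, the alternating sum of $F$ at its four corners has absolute value at most

$$\delta=O\Big(\log^7d\,\big(b^2\sqrt{K/d}+b\big)\Big).\tag{9}$$

*Using the signs.* Suppose $|\xi|,|\zeta|\le\beta$ and $\beta\le|t|\le\beta_j$, where $t=t(\xi,\zeta)$. At the corners $(\xi,\zeta)$, $(\xi-t,\zeta-t)$, $(\xi-t,\zeta)$ and $(\xi,\zeta-t)$, the function $t(\cdot,\cdot)$ takes the values $t,-t,0,0$. By eq. (8), each of the four signed terms in

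$$F(\xi,\zeta)+F(\xi-t,\zeta-t)-F(\xi-t,\zeta)-F(\xi,\zeta-t)$$

is at most $o(1)$. Their sum is at least $-\delta$, so

$$|F(\xi,\zeta)|\le\delta+o(1).\tag{10}$$

If $|t_0|\ge\beta$, then eq. (10) applies at $(0,0)$. Otherwise choose $e\in\{-\beta,\beta\}$ with $et_0\ge0$. At $(e,0)$, $(0,e)$ and $(e,e)$ we have $\beta\le|t|\le3\beta$, so eq. (10) applies at all three. Together with $(0,0)$, these points are the corners of a rectangle in the region.

In both cases $1=|F(0,0)|\le4\delta+o(1)$. Since $b\log^7d=o(1)$, eq. (9) forces $b^2\sqrt{K/d}\,\log^7d=\Omega(1)$, as required. □

### 4.5. The Lower Bound

An *$(a/2)$-net* is a pool that comes within Euclidean distance $a/2$ of every unit vector. There is one with at most $(1+4/a)^d$ points.

**Theorem 2.** *Let $bd^{-1/5}\le a<b\le1/2$, and let $\mathcal X$ be any finite $(a/2)$-net. Every $(a,b)$-code for $\mathcal X$ has length $k\ge d-1$. If $b\le1/\log^8d$, then moreover*

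$$k=\Omega\Big(\min\Big\{d^2,\frac d{b^4\log^{14}d}\Big\}\Big).$$

*Proof.* Extend $H$ to the sphere by giving each vector the code of its nearest pool point, with ties broken in a fixed order. That pool point is near if $|w^\top x|\le a/2$, and far if $|w^\top x|\ge b+a/2$.

The first bound follows the argument of Hatami et al. (2023). For $u\in\mathbb S^{d-2}$, put $x(u)=(1,u)/\sqrt2$. Let $\bar H(u)$ be the average of $H(x(u'))$ over $u'$ in a small cap around $u$. This map is continuous. If $k\le d-2$, the Borsuk–Ulam theorem gives a $u$ with $\bar H(u)=\bar H(-u)$. For the query $w=x(u)$ we have $w^\top x(u')=(1+u^\top u')/2$. If the caps are small enough, $\bar H(u)$ thus averages codes of far points and $\bar H(-u)$ averages codes of near points. This contradicts eq. (1).

For the second bound, group the queries according to which pool points are near and which are far. This gives finitely many Borel classes. For each class, take the value of $G$ at one of its queries, and a threshold $\vartheta$ strictly between the resulting near and far scores. Then $\phi=(H,1)$ and $\psi=(G,-\vartheta)$ form an $(a/2,2b)$-separator of length $k+1$.

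Let $d_0\in\{d-1,d-2\}$ be even, and put $\kappa=\min\{1,2b\,d_0^{0.26}\}$. Map points and queries from $\mathbb S^{d_0-1}$ into $\mathbb S^{d-1}$ by

$$x\mapsto(\kappa x,\sqrt{1-\kappa^2}),\qquad w\mapsto(w,0),$$

padding with a zero if needed. Inner products are multiplied by $\kappa$. We therefore obtain an $(a_0,b_0)$-separator in dimension $d_0$, with

$$b_0=\frac{2b}\kappa=\max\{2b,d_0^{-0.26}\},\qquad a_0=\frac a{4b}\,b_0\ge d_0^{-0.48}.$$

Lemma 5 applies to it. If $b_0=2b$, the lemma gives the stated bound. If $b_0=d_0^{-0.26}$, it gives $k+1=\Omega(d^2)$. □

When $b>1/\log^8d$, the bound of Theorem 1 is $O(d\log^{32}d)$, which is within a polylogarithmic factor of $d-1$. The two theorems therefore cover every resolution.

**Corollary 1.** *For all $0<b\le1/2$ and $bd^{-1/5}\le a\le b/2$,*

$$\frac{\min\{d^2,d/b^4\}}{(\log d)^{O(1)}}\;\le\;k^*(d,a,b)\;\le\;O\big(\min\{d^2,d/b^4\}\big).$$

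*If also $b\le d^{-1/4}\log^{-7/2}d$, then $k^*(d,a,b)=\Theta(d^2)$.*

For example, at resolution $b=d^{-\gamma}$ the optimal length is $d^{\min\{2,\,1+4\gamma\}+o(1)}$. Relaxing the approximation factor $b/a$ from $2$ to $d^{1/5}$ does not change this exponent.

## 5. Conclusions

We have determined the worst-case length of hyperplane codes up to polylogarithmic factors. Random bilinear bits are nearly optimal down to resolution $d^{-1/4}$, and the quadratic embedding is nearly optimal below it. Neither multilinear functions, asymmetry, real-valued coordinates nor learning can improve these rates by more than such factors.

The lower bound concerns correct ranking for all queries on a pool that covers the sphere. It is consistent with the gains that learned codes show on structured pools and typical queries, and it does not restrict search procedures that combine several scores. Two questions remain open: the sharp dependence on $b$ when $b$ is fixed and $d\to\infty$, and the optimal length of strictly binary codes below resolution $d^{-1/4}$.
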